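# On Poincaré inequalities for copulas of log-concave measures – Counterexamples and optimal conditions on the marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a smooth, uniformly log-concave measure on the plane whose copula, equipped with standard Gaussian marginals, satisfies no Poincaré inequality. More generally, let $n\ge2$ and let $m$ have a continuous positive density on an interval. Among measures on $\mathbb R^n$ with all marginals equal to $m$ and with the copula of a log-concave density, we determine the worst Poincaré, Cheeger and logarithmic Sobolev constants up to universal factors. For $\mathrm{Beta}(\beta,\beta)$ marginals, these inequalities hold for every such copula exactly when $\beta\le4$, $\beta\le2$ and $\beta<2$, respectively. We deduce a weighted Poincaré inequality, with optimal exponent, that is valid for all these copulas.

## 1. Introduction

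Dependent random variables are often modeled by choosing a copula and marginals separately. In Global Sensitivity Analysis (GSA), a Poincaré inequality for the resulting law turns gradient information into bounds on Sobol indices. It is therefore useful to know how this inequality reacts to a change of marginals.

Heredia [6] approaches the question by transport. A weighted Poincaré inequality for a reference measure passes to every measure with the same copula [6, Proposition 5.1]. A classical inequality remains classical when the coordinatewise transport map, called the Nataf transformation, is Lipschitz. In particular, a Gaussian copula with uniformly log-concave marginals satisfies a Poincaré inequality [6, Proposition 5.2].

Log-concave measures are the natural references with which to go further. They all satisfy a Poincaré inequality [7, 3], and their copulas include the Gaussian and Clayton copulas used in the case study of [6]. Inequalities with diagonal weights are known for them under symmetry assumptions, by Klartag [8] and Kolesnikov and Milman [10], and after a recentering, by Cordero-Erausquin and Gozlan [5]. These works do not prescribe the marginals. To our knowledge, the only marginals previously known to be compatible with all log-concave references are those given by the Lipschitz argument, whose densities are bounded away from zero.

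Our aim is to find exactly how far this can be improved. The paper is organized as follows. Section 2 fixes the notation. Section 3 contains the main results, for $n\ge2$ and marginals with a continuous positive density on an interval. Theorem 3.1 gives upper bounds on the Poincaré, Cheeger and logarithmic Sobolev constants, with matching worst-case lower bounds when the marginals are equal. The Poincaré inequality survives for all log-concave references if and only if the common marginal satisfies Muckenhoupt's condition *with a square root on the tail probability*. Theorem 3.2 shows that otherwise it fails for a single uniformly log-concave reference, arbitrarily close to the standard Gaussian measure. Thus [6, Proposition 5.2] has no extension to uniformly log-concave references, even in dimension two and with Gaussian marginals.

Section 4 shows that for triangular marginals the constant may grow with the dimension even when the reference is nearly isotropic. Section 5 derives the weighted inequality and its consequences for GSA. The Appendix contains the one-dimensional estimates.

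## 2. Preliminaries

Unless stated otherwise, $c$ and $C$ denote positive universal constants. We write $\bar u=\min(u,1-u)$ for $u\in[0,1]$, and $r'\in[2,\infty]$ for the conjugate exponent of $r\in[1,2]$.

For a probability measure $\mu$ on $\mathbb R^n$, let $K_r(\mu)$ and $C_{LS}(\mu)$ be the smallest constants in $[0,\infty]$ such that
$$\inf_{a\in\mathbb R}\|f-a\|_{L^r(\mu)}\le K_r(\mu)\,\|\nabla f\|_{L^r(\mu)},\qquad \mathrm{Ent}_\mu(f^2)\le C_{LS}(\mu)\int|\nabla f|^2d\mu,$$
for all bounded $\mathscr C^1$ functions $f$ with bounded gradient. Then $C_P=K_2^2$ is the Poincaré constant, $K_1$ is the constant in Cheeger's inequality, and $C_{LS}\ge2C_P$.

Let $\mathcal M$ be the set of probability measures on $\mathbb R$ whose density $\rho_m$ is continuous and positive on an open interval $I_m$ and vanishes elsewhere. For $m\in\mathcal M$, let $F_m$ be its cumulative distribution function (cdf), and set $Q_m=F_m^{-1}$ and $q_m=Q_m'=1/(\rho_m\circ Q_m)$.

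Let $\nu$ be a probability measure on $\mathbb R^n$ with continuous marginal cdfs $F_i$. Denote by $\nu[m_1,\dots,m_n]$ its image under the Nataf transformation
$$T(x)=(T_1(x_1),\dots,T_n(x_n)),\qquad T_i=Q_{m_i}\circ F_i .$$
This measure has the copula of $\nu$ and the marginals $m_i$. We write $\nu[m]$ when all the $m_i$ equal $m$. Three elementary properties will be used.

**(P1)** If $\nu_k\to\nu$ weakly, then $K_r(\nu[m])\le\liminf_k K_r(\nu_k[m])$, and likewise for $C_{LS}$. Indeed, the marginal cdfs converge uniformly, so $\nu_k[m]\to\nu[m]$ weakly, and the inequality for each test function passes to the limit.

**(P2)** Let $(Y_1,Y_2)$ have law $\mu$. Let $\mu'$ be the law of a vector among whose coordinates are $k$ copies of $Y_1$ and $k$ copies of $Y_2$. Testing functions of the averages of these two groups gives $K_r(\mu')^2\ge kK_r(\mu)^2$ and $C_{LS}(\mu')\ge kC_{LS}(\mu)$.

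**(P3)** Let $0<a<b<1$. Let $h\ge0$ be continuous and compactly supported in $(a,b)$, with $\int hq_m=1$. The test function
$$\varphi_h(z)=\int_z^\infty h(F_m(t))\,dt$$
equals $1$ for $z\le Q_m(a)$ and $0$ for $z\ge Q_m(b)$, and $|\varphi_h'|=h\circ F_m$. By duality, $\inf_h\|h\|_{L^r}=1/\|q_m\|_{L^{r'}(a,b)}$.

Let $\mathcal L_n$ be the set of probability measures on $\mathbb R^n$ with a log-concave density. Their marginals are log-concave and belong to $\mathcal M$. For a log-concave density $\rho$ on $\mathbb R$ with cdf $F$, we use the following standard facts: $F$ and $1-F$ are log-concave, $\rho\circ F^{-1}$ is concave, and $(1+|x|)\rho(x)\le C$ if $\rho$ has mean $0$ and variance $1$.

Finally we need the needle decomposition.

**(N)** *Let $n\ge2$, $\nu\in\mathcal L_n$, and let $A$ be a Borel set with $0<\nu(A)<1$. Then $\nu=\int\nu_\omega\,d\mathbb P(\omega)$, where $\mathbb P$ is a probability measure, each $\nu_\omega$ is a probability measure with a log-concave density on a line, and $\nu_\omega(A)=\nu(A)$.*

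To obtain this form, write $d\nu=e^{-V}dx$. Klartag's theorem [9, Theorem 1.2] disintegrates Lebesgue measure into point masses and log-concave measures on lines, each giving zero integral to $(\mathbf 1_A-\nu(A))e^{-V}$. Multiply them by $e^{-V}$, discard the null ones and normalize. No point mass remains, since $0<\nu(A)<1$.

## 3. Main results: optimal conditions on the marginals

The copulas of measures in $\mathcal L_n$ include the following families from [6].

1. Gaussian copulas, and elliptical copulas with a non-increasing log-concave generator.
2. Copulas of Liouville densities proportional to $\prod_i x_i^{\alpha_i-1}g(\sum_i x_i)$, when $g$ is non-increasing and $t\mapsto g(e^t)$ is log-concave. The logarithms of the coordinates then have a log-concave density, proportional to $e^{\langle\alpha,y\rangle}g(\sum_i e^{y_i})$. This covers the inverted Dirichlet distributions.
3. Clayton copulas with parameter $\theta>0$, which come from the inverted Dirichlet case by a change of sign.

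For $m\in\mathcal M$ and $0<p\le1/2$, put $E_p=\{u\in(0,1):p^2\le\bar u\le p\}$ and define
$$B_r(m)=\sup_{0<p<1/2}p^{\frac1{2r}}\,\|q_m\|_{L^{r'}(p,1-p)},\qquad L(m)=\sup_{0<p\le1/2}\int_{E_p}q_m^2\,du .$$
In particular,
$$B_2(m)^2=\sup_{0<p<1/2}\ \sqrt p\int_{Q_m(p)}^{Q_m(1-p)}\frac{dz}{\rho_m(z)} .$$
Muckenhoupt's criterion [13] for the Poincaré inequality of $m$ has $p$ in place of $\sqrt p$. By its two-exponent version [4], $B_r(m)$ is finite exactly when $\inf_a\|f-a\|_{L^{2r}(m)}$ is bounded by a multiple of $\|f'\|_{L^r(m)}$. The next theorem thus says that an arbitrary log-concave reference costs exactly a doubling of the exponent.

**Theorem 3.1.** *Let $n\ge2$ and $r\in[1,2]$.*

*(i) For all $\nu\in\mathcal L_n$ and $m_1,\dots,m_n\in\mathcal M$, the measure $\mu=\nu[m_1,\dots,m_n]$ satisfies*
$$K_r(\mu)^2\le C\sum_{i=1}^nB_r(m_i)^2,\qquad C_{LS}(\mu)\le C\sum_{i=1}^nL(m_i).$$
*With these constants, the inequalities hold for all locally Lipschitz functions on $\prod_iI_{m_i}$.*

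*(ii) For every $m\in\mathcal M$,*
$$\sup_{\nu\in\mathcal L_n}K_r(\nu[m])^2\ge c\,nB_r(m)^2,\qquad \sup_{\nu\in\mathcal L_n}C_{LS}(\nu[m])\ge c\,nL(m).$$

An infinite supremum is attained by a perturbation of the Gaussian measure.

**Theorem 3.2.** *Let $n\ge2$, $r\in[1,2]$, $R>0$ and $m\in\mathcal M$. If $B_r(m)=\infty$ (respectively $L(m)=\infty$), there is a smooth convex function $\psi\ge0$ on $\mathbb R^n$, vanishing on $[-R,R]^n$, such that the probability measure*
$$d\nu=Z^{-1}e^{-|x|^2/2-\psi(x)}dx$$
*satisfies $K_r(\nu[m])=\infty$ (respectively $C_{LS}(\nu[m])=\infty$).*

Note that $C_P(\nu)\le1$ and $C_{LS}(\nu)\le2$ by the Bakry–Émery criterion [1]. Moreover, $\nu$ tends to the standard Gaussian measure in total variation as $R\to\infty$.

### 3.1. The construction

We add two steep walls, parallel to the axes, which determine the tails of the marginals. A third, oblique wall makes their common corner very unlikely. Near the corner, the steep walls are then felt only beyond depth $p$. This leaves a square of side $p$ with almost constant density, which the copula squeezes into a square of side about $p^2$.

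Set
$$b_r(p)=p^{1/r}\|q_m\|_{L^{r'}(E_p)},\qquad l(p)=\int_{E_p}q_m^2\,du .$$

**Lemma 3.3.** *Let $e^{-V}$ be a probability density on $\mathbb R^2$, with $V$ finite and convex, and let $R>0$. There are $c_0,p_0\in(0,1/2)$, depending only on $V$ and $R$, with the following property. For all $p\le p_0$, $m\in\mathcal M$ and $r\in[1,2]$, there is a smooth convex $\psi\ge0$, vanishing on $[-R,R]^2$, such that $d\nu=Z^{-1}e^{-V-\psi}dx$ satisfies*
$$K_r(\nu[m])\ge c_0\,b_r(p).$$
*There is also such a $\psi$ with $C_{LS}(\nu[m])\ge c_0\,l(p)$.*

*Proof.* In this proof, constants may depend on $V$ and $R$, and $p$ is small in terms of them. It suffices to prove the bounds with $(p^2,p)$ in place of $E_p$, since the other half of $E_p$ is treated by reflecting both $V$ and $m$. Translations preserve the copula, so after translating $V$ it is enough to make $\psi$ vanish on $[1,\infty)^2$.

Consider the convex, $p^{-2}$-Lipschitz function
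$$\psi_p(y)=\max\Big\{0,\ \frac{1-y_1-y_2}{p},\ -\frac{y_1}{p^2},\ -\frac{y_2}{p^2}\Big\}.$$
Let $\psi$ be its convolution with a smooth probability density supported in the centered disc of radius $p^2$. Then $\psi$ is smooth, convex and non-negative, it vanishes on $[1,\infty)^2$, and $|\psi-\psi_p|\le1$. In particular $c\le Z\le1$.

The function $e^{-V}$ is bounded, has bounded marginals, and is bounded away from zero on compact sets. Hence the density $\sigma$ of $\nu$ satisfies
$$\sigma(y)\le Ce^{-1/p}e^{(y_1+y_2)/p}\ \text{ on }\mathbb R^2,\qquad \sigma(y)\ge ce^{-1/p}\ \text{ on }[-p,0]^2. \tag{3.1}$$

Write $t_-=\max(-t,0)$. We have $\psi_p(t,y_2)\ge t_-/p^2$, with equality when $|t|\le1$ and $y_2\in[2,3]$, and symmetrically in the two variables. So the marginal densities satisfy
$$\rho_i(t)\le Ce^{-t_-/p^2}\quad(t\in\mathbb R),\qquad \rho_i(t)\ge ce^{-t_-/p^2}\quad(|t|\le1).$$
Thus $F_i(t)\le Cp^2e^{t/p^2}$ for $t\le0$, and $F_i(t)\ge ct$ for $t\in[0,1]$. The quantiles $s_i=F_i^{-1}(p^2)$ and $t_i=F_i^{-1}(p)$ therefore satisfy
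$$|s_i|\le Cp^2,\qquad t_i\le Cp,\qquad \rho_i\ge c\ \text{ on }[s_i,t_i]. \tag{3.2}$$

Let $X$ have law $\nu$ and put $U_i=F_i(X_i)$. By (3.2), the square $[-p,-p/2]^2$ lies in $\{y_1\le s_1,\ y_2\le s_2\}$. Integrating (3.1) gives
$$cp^2e^{-1/p}\le\kappa:=\mathbb P(U_1\le p^2,U_2\le p^2)\le\mathbb P(U_1\le p,U_2\le p)\le Cp^2e^{-1/p}\le e^{-1/p}. \tag{3.3}$$
For $y_1\in[s_1,t_1]$, the same estimates give
$$\int_{-\infty}^{t_2}\sigma(y_1,y_2)\,dy_2\le Cpe^{-1/p}\rho_1(y_1), \tag{3.4}$$
and the same holds with the indices exchanged.

Take $h$ as in (P3) with $(a,b)=(p^2,p)$, and let $f(z)=\varphi_h(z_1)\varphi_h(z_2)$ and $\mu=\nu[m]$. We have
$$|\nabla f|(T(X))\le h(U_1)\mathbf 1_{U_2\le p}+h(U_2)\mathbf 1_{U_1\le p}.$$
Hence (3.4) yields
$$\|\nabla f\|_{L^r(\mu)}\le C\,(pe^{-1/p})^{1/r}\|h\|_{L^r}.$$
By (3.3), $f=1$ on a set of measure $\kappa$, and $\mu(f\ne0)\le e^{-1/p}\le1/2$. Using Jensen's inequality for the entropy, we get
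$$\inf_a\|f-a\|_{L^r(\mu)}\ge\tfrac12\kappa^{1/r},\qquad \mathrm{Ent}_\mu(f^2)\ge\log\frac1{\mu(f\ne0)}\int f^2d\mu\ge\frac\kappa p .$$
It follows that $K_r(\mu)\ge cp^{1/r}/\|h\|_{L^r}$ and $C_{LS}(\mu)\ge c/\|h\|_{L^2}^2$. Optimizing over $h$ completes the proof. ∎

To apply the lemma, we check that
$$B_r(m)\le C\sup_{0<p\le1/2}b_r(p). \tag{3.5}$$
Given $t\in(0,1/2)$, let $p_j=t^{2^{-j}}$. The interval $(t,1-t)$ is covered by $E_{1/2}$ and the sets $E_{p_j}$ with $j\ge1$ and $p_j\le1/2$. For these indices $p_1/p_j\le2^{1-j}$, because $p_{j-1}=p_j^2$. Since $t^{1/(2r)}=p_1^{1/r}$, we obtain
$$t^{\frac1{2r}}\|q_m\|_{L^{r'}(t,1-t)}\le\Big(2+\sum_{j\ge1}2^{(1-j)/r}\Big)\sup_p b_r(p),$$
which is (3.5).

*Proof of Theorem 3.1(ii).* Let $K=\sup_{\nu\in\mathcal L_2}K_r(\nu[m])$. Lemma 3.3, with the standard Gaussian density and $R=1$, gives $b_r(p)\le CK$ for $p\le p_0$, where $p_0$ is now universal.

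Next, test the functions $\varphi_h(z_1)$ of (P3) with $(a,b)=(p_0^2,1-p_0^2)$. They take each of the values $0$ and $1$ with probability at least $p_0^2$. This gives
$$\|q_m\|_{L^{r'}(p_0^2,1-p_0^2)}\le2p_0^{-2/r}K,$$
so $b_r(p)\le CK$ for $p>p_0$ as well. By (3.5), $B_r(m)\le CK$. The same two steps, with $C_{LS}\ge2K_2^2$ in the second, give $L(m)\le C\sup_{\nu\in\mathcal L_2}C_{LS}(\nu[m])$.

For general $n$, let $(X_1,X_2)$ have law $\nu\in\mathcal L_2$. Let $Y$ consist of $\lfloor n/2\rfloor$ copies of $X_1$ and $\lceil n/2\rceil$ copies of $X_2$. If $G$ is an independent standard Gaussian vector, the law of $Y+\delta G$ belongs to $\mathcal L_n$. Let $\delta\to0$ and apply (P1) and (P2). ∎

*Proof of Theorem 3.2.* We may assume $n=2$, by adding independent Gaussian coordinates and using (P2) with $k=1$. Suppose that $B_r(m)=\infty$. Since $q_m$ is continuous, (3.5) shows that $\limsup_{p\to0}b_r(p)=\infty$.

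Start from the standard Gaussian measure $\nu_0$ and $\delta_0=1$. Given $\nu_{k-1}$ and $\delta_{k-1}$, choose $R_k\ge R+k$ with $\nu_{k-1}([-R_k,R_k]^2)\ge1-\delta_{k-1}/2$. Lemma 3.3, with a suitable $p$, provides a smooth convex $\psi_k\ge0$ vanishing on this square, such that the probability measure $\nu_k$ proportional to $e^{-\psi_k}\nu_{k-1}$ satisfies $K_r(\nu_k[m])>k$.

On the square we have $\nu_k\ge\nu_{k-1}$, so $d_{TV}(\nu_k,\nu_{k-1})\le\delta_{k-1}/2$. By (P1), we can choose $0<\delta_k\le\delta_{k-1}/2$ such that $K_r(\nu'[m])>k$ for every $\nu'\in\mathcal L_2$ with $d_{TV}(\nu',\nu_k)\le\delta_k$.

The sum $\psi=\sum_k\psi_k$ is locally finite, hence smooth and convex. By dominated convergence, $\nu_k$ tends in total variation to the measure $\nu$ of the statement. Moreover $d_{TV}(\nu,\nu_k)\le\sum_{j\ge k}\delta_j/2\le\delta_k$. Thus $K_r(\nu[m])>k$ for every $k$. The proof for $C_{LS}$ is identical, with $l$ in place of $b_r$. ∎

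### 3.2. The matching upper bound

We use localization [7, 9], which Lovász [11] also applied to a position-dependent metric. Here a single needle need not satisfy a good inequality, so we work with a fixed proportion of them. The passage from capacities to functional inequalities is Maz'ya's truncation method [12], used for the entropy as in Barthe and Roberto [2].

*Proof of Theorem 3.1(i).* We may assume that the marginals of $\nu$ have mean $0$ and variance $1$. Put $B^2=\sum_iB_r(m_i)^2$ and $L=\sum_iL(m_i)$. Each assertion is trivial when its constant is infinite.

Let $f$ be a $[0,1]$-valued locally Lipschitz function on $\prod_iI_{m_i}$, with $\mu(f=0)\ge1/2$ and $\kappa=\mu(f=1)>0$. We first prove that
$$\kappa\le(CB)^r\int|\nabla f|^rd\mu,\qquad \kappa\log\frac1\kappa\le CL\int|\nabla f|^2d\mu. \tag{3.6}$$

Apply (N) to $A=\{f\circ T=1\}$, and put $A_0=\{f\circ T=0\}$. Since $\nu(A_0)\ge1/2$, the event $\{\nu_\omega(A_0)\ge1/4\}$ has probability at least $1/3$. Fix $\omega$ in this event. Write $\nu_\omega$ as the image of a log-concave density $g(t)\,dt$ under $t\mapsto x_0+tw$.

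Let $\varepsilon=\kappa/8$, and let $J$ be the interval between the quantiles of $g$ of orders $\varepsilon$ and $1-\varepsilon$. Its complement has mass $\kappa/4$, so the corresponding segment meets both $A$ and $A_0$. Put $\gamma(t)=T(x_0+tw)$. As $\mu$ is absolutely continuous, for almost every $\omega$ the function $f$ is differentiable at $\gamma(t)$ for almost every $t\in J$. Hölder's inequality, followed by the triangle inequality in $L^{r'/2}$, gives
$$1\le\int_J|\nabla f|(\gamma)\,|\gamma'|\,dt\le\big\||\nabla f|\circ T\big\|_{L^r(\nu_\omega)}\Big(\sum_i\|\gamma_i'/g\|^2_{L^{r'}(J,\,g\,dt)}\Big)^{1/2}. \tag{3.7}$$

The terms with $w_i=0$ vanish. If $w_i\ne0$, the $i$-th marginal of $\nu_\omega$ has the log-concave density $\eta_i=g/|w_i|$ in the corresponding variable, and $|\gamma_i'|/g=T_i'/\eta_i$. Define
$$\Lambda_i(\omega)=1+\int|x_i|\,d\nu_\omega+\log\int\bar F_i(x_i)^{-1/2}d\nu_\omega .$$
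By Proposition A.2, the sum in (3.7) is at most
$$C\varepsilon^{-2/r}\sum_i\Lambda_i^2B_r(m_i)^2 .$$
When $r=2$, it is also at most
$$\frac{C}{\varepsilon\log(1/\varepsilon)}\sum_i\Lambda_i^2L(m_i).$$

Now $\int x_i^2\,d\nu=1$ and $\int\bar F_i(x_i)^{-1/2}d\nu=\int_0^1\bar u^{-1/2}du=2\sqrt2$. Since $(\log s)^2\le s$ for $s\ge1$, we get $\mathbb E\Lambda_i^2\le C$. By Markov's inequality, $\sum_i\Lambda_i^2B_r(m_i)^2\le CB^2$ with probability at least $5/6$. So, with probability at least $1/6$,
$$\int|\nabla f|^r\circ T\,d\nu_\omega\ge\frac{\varepsilon}{(CB)^r}.$$
Integrating in $\omega$ proves the first inequality in (3.6). The second follows in the same way from the other bound on the sum.

Now let $f$ be locally Lipschitz, with median $0$ and finite gradient norm. For $k\in\mathbb Z$, let $\kappa_k=\mu(f\ge2^{k+1})$. Whenever $\kappa_k>0$, apply (3.6) to $\min((2^{-k}f-1)_+,1)$. This gives
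$$\int f_+^r\,d\mu\le\sum_k2^{(k+2)r}\kappa_k\le(CB)^r\sum_k\int_{2^k<f<2^{k+1}}|\nabla f|^rd\mu .$$
Adding the same estimate for $-f$ proves the bound on $K_r$.

Since $\kappa_k\le1/2$, the second inequality in (3.6) similarly gives $\int f^2d\mu\le CL\int|\nabla f|^2d\mu$. On $\{2^{k+1}\le f<2^{k+2}\}$, Chebyshev's inequality gives $f^2/\int f_+^2d\mu\le4/\kappa_k$. Therefore
$$\mathrm{Ent}_\mu(f_+^2)\le\sum_k4^{k+2}\kappa_k\log\frac4{\kappa_k}\le CL\int_{f>0}|\nabla f|^2d\mu,$$
and likewise for $f_-$. By Rothaus' lemma [1, Lemma 5.1.4] and subadditivity of the entropy, for every $a\in\mathbb R$,
$$\mathrm{Ent}_\mu((f+a)^2)\le\mathrm{Ent}_\mu(f^2)+2\int f^2d\mu\le\mathrm{Ent}_\mu(f_+^2)+\mathrm{Ent}_\mu(f_-^2)+2\int f^2d\mu .$$
This proves the bound on $C_{LS}$. ∎

**Example 3.1 (unbounded marginals).** Let $D_k=\{2^{-k-1}<\bar u\le2^{-k}\}$ for $k\ge1$. The Cauchy–Schwarz inequality gives $\int_{D_k}q_m\le2^{-k/2}2^{(k+1)/4}B_2(m)$. Summing over $k$, the length of $I_m$ is at most $CB_2(m)$. So Theorem 3.2 applies with $r=2$ to every unbounded $m\in\mathcal M$, in particular to the Gaussian, exponential and Gumbel distributions.

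**Example 3.2 (Beta and triangular marginals).** For $m=\mathrm{Beta}(\beta,\beta)$, the function $q_m$ is comparable to $\bar u^{1/\beta-1}$. As $p\to0$, the norm $\|q_m\|_{L^{r'}(p,1-p)}$ has order $p^{1/\beta-1/r}$ if $\beta>r$, and is at most logarithmic otherwise. Hence $B_r(m)<\infty$ if and only if $\beta\le2r$. Likewise $L(m)<\infty$ if and only if $\beta<2$, since $l(p)$ has order $\log(1/p)$ when $\beta=2$. In each dimension $n\ge2$ we obtain the following ranges.

| Property required for all $\nu\in\mathcal L_n$ | Exact range |
|---|---|
| The Nataf transformation is Lipschitz | $\beta\le1$ |
| Logarithmic Sobolev inequality for $\nu[m]$ | $\beta<2$ |
| Cheeger inequality for $\nu[m]$ | $\beta\le2$ |
| Poincaré inequality for $\nu[m]$ | $\beta\le4$ |

The first row follows from $T_i'=(q_m\circ F_i)\rho_i$, taking $\nu$ uniform on the cube for necessity. The triangular marginals of the flood model in [6] behave like the case $\beta=2$. With them, the Poincaré and Cheeger inequalities hold for every $\nu\in\mathcal L_n$, but the logarithmic Sobolev inequality can fail.

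## 4. Digression: nearly isotropic reference measures

The factor $n$ in Theorem 3.1(ii) was produced by strong correlations. In [6, Proposition 5.2], the dimension enters only through the largest eigenvalue of the correlation matrix, and one might hope for the same here whenever $B_2(m)<\infty$. This is also false.

**Proposition 4.1.** *For every $n\ge2$ there is $\nu\in\mathcal L_n$ with $\frac1{12}\mathrm{Id}\le\mathrm{Cov}(\nu)\le\frac16\mathrm{Id}$ and $C_P(\nu)\le2/\pi^2$ such that, for every $m\in\mathcal M$,*
$$C_P(\nu[m])\ge\frac1{12}\int_{\bar u\ge1/(2\sqrt n)}q_m^2\,du .$$

*Proof.* Let $\xi_0,\dots,\xi_n$ be independent and uniform on $[0,1]$, and let $\delta=n^{-1/2}$. Let $\nu$ be the law of the vector with coordinates $X_i=\xi_i+\delta\xi_0$. Its covariance is $(\mathrm{Id}+\mathbf 1\mathbf 1^\top/n)/12$. It is the image of the uniform measure on a unit cube under a linear map of norm $\sqrt2$, so it is log-concave and $C_P(\nu)\le2/\pi^2$. On $[\delta,1]$ we have $F_i(x)=x-\delta/2$.

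Take $h$ as in (P3) with $(a,b)=(\delta/2,1-\delta/2)$, and let $f(z)=\sum_i\varphi_h(z_i)$. Its energy is $n\|h\|_{L^2}^2$. The function $\varphi_h\circ T_i$ equals $1$ to the left of $\delta$ and $0$ to the right of $1$. Therefore
$$\mathbb E[\varphi_h(T_i(X_i))\mid\xi_0]=\int_{\delta\xi_0}^{1+\delta\xi_0}\varphi_h\circ T_i\,dx=\text{const}-\delta\xi_0 .$$
Hence $\mathrm{Var}_{\nu[m]}(f)\ge(n\delta)^2/12=n/12$. Optimizing over $h$ gives the result. ∎

The lower bound is $(\log n)/24$ for the symmetric triangular distribution on $[-1,1]$. It has order $n^{1/2-1/\beta}$ for $\mathrm{Beta}(\beta,\beta)$ with $\beta>2$. We do not know whether these rates are the worst possible among nearly isotropic references when $\beta\le4$.

## 5. Application to weighted inequalities and Global Sensitivity Analysis

For marginals $m_1,\dots,m_n\in\mathcal M$ and an exponent $\tau>1$, consider the weight
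$$W_\tau(z)=\mathrm{diag}\left(\frac{\big(F_{m_i}(z_i)(1-F_{m_i}(z_i))\big)^{\tau}}{\rho_{m_i}(z_i)^2}\right)_{1\le i\le n}.$$
It does not depend on the copula, and it decreases with $\tau$. For independent variables the exponent $\tau=2$ is admissible, by transport from the logistic distribution.

**Corollary 5.1.** *Let $n\ge2$ and $m_1,\dots,m_n\in\mathcal M$. For every $\nu\in\mathcal L_n$, the measure $\mu=\nu[m_1,\dots,m_n]$ satisfies*
$$\mathrm{Var}_\mu(f)\le Cn\int\langle W_{3/2}\nabla f,\nabla f\rangle\,d\mu$$
*for all locally Lipschitz $f$ on $\prod_iI_{m_i}$. The order $n$ is optimal. For each $\tau>3/2$, there is a uniformly log-concave $\nu$ for which the inequality with weight $W_\tau$ fails for every finite constant.*

*Proof.* Let $m^{(\tau)}\in\mathcal M$ have quantile derivative $(u(1-u))^{-\tau/2}$. The maps $Q_{m_i}\circ F_{m^{(\tau)}}$ define a diffeomorphism sending $\nu[m^{(\tau)}]$ to $\mu$. As in [6, Proposition 5.1], it identifies the classical Poincaré inequality for $\nu[m^{(\tau)}]$ with the inequality for $\mu$ with weight $W_\tau$, with the same constant.

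As $p\to0$, the quantity $\sqrt p\int_p^{1-p}(u(1-u))^{-\tau}du$ has order $p^{3/2-\tau}$. So $B_2(m^{(\tau)})$ is finite exactly when $\tau\le3/2$. Theorems 3.1 and 3.2 give the three assertions. ∎

Consider a model $f$ with independent blocks of inputs. Suppose that a block $I$, with $|I|\ge2$, has marginals in $\mathcal M$ and the copula of a log-concave density. Corollary 5.1 and [6, Proposition 6.1] bound its total Sobol index by
$$S_I^{\rm tot}\le C\,|I|\ \frac{\mathbb E\,\langle W_{3/2}(X_I)\nabla_If(X),\nabla_If(X)\rangle}{\mathrm{Var}(f(X))}.$$
We have not optimized the constant $C$.

A weight cannot be dispensed with. By Example 3.1, there is such a block made of two standard normal inputs, together with models depending on this block alone, for which $S_I^{\rm tot}=1$ while $\mathbb E|\nabla_If(X)|^2/\mathrm{Var}(f(X))$ is arbitrarily small.

## Appendix A. Comparison of two one-dimensional log-concave measures

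Let $\rho$ be a log-concave probability density on $\mathbb R$ with mean $0$, variance $1$ and cdf $F$. Let $\eta$ be another log-concave probability density, with cdf $H$. Put
$$M=\int|x|\,\eta\,dx,\qquad N=\int\bar F^{-1/2}\eta\,dx,\qquad \Lambda=1+M+\log N .$$
We assume $N<\infty$. Then $\rho$ and $\eta$ are continuous and positive on $\{0<H<1\}$.

**Lemma A.1.** *There is a universal $C_0\ge1$ such that, whenever $v=\bar H(x)>0$,*
$$\frac{\rho(x)}{\eta(x)}\le\frac{C_0\Lambda}{v}\,\min\Big(\frac1{\log(1/v)},\ \bar F(x)\log\frac1v\Big).$$

*Proof.* For the first bound we may assume, by reflection, that $v=1-H(x)$. Markov's inequality gives $1-H(-4M)\ge3/4$, so $x>-4M$. By convexity of $-\log(1-H)$, and since $v\le1/2$,
$$\frac{\eta(x)}v\ge\frac{\log(3/(4v))}{x+4M}\ge\frac{\log(1/v)}{2(|x|+4M)}.$$
It remains to use $(|x|+4M)\rho(x)\le C\Lambda$.

For the second bound we may assume instead that $\bar F(x)=1-F(x)$. The function $\eta\circ H^{-1}$ is concave and positive on $(0,1)$. For $s\in[H(x),H(x)+v/2]$, its value at $s$ is therefore at most $s\,\eta(x)/H(x)\le\frac32\eta(x)$. Integrating its reciprocal gives
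$$H^{-1}(H(x)+v/2)\ge x+y,\qquad\text{where }y=\frac{v}{3\eta(x)}.$$
Thus $\eta$ gives mass at least $v/2$ to $[x+y,\infty)$. On this half-line, log-concavity of $1-F$ gives $\bar F\le\exp(-y\rho(x)/\bar F(x))$. Hence
$$N\ge\frac v2\exp\Big(\frac{y\rho(x)}{2\bar F(x)}\Big),\qquad\text{that is,}\qquad \frac{\rho(x)}{\eta(x)}\le\frac{6\bar F(x)}v\log\frac{2N}v .$$
Finally, $\log(2N/v)\le C\Lambda\log(1/v)$. ∎

**Proposition A.2.** *Let $m\in\mathcal M$, $T=Q_m\circ F$, $r\in[1,2]$, $0<\varepsilon\le1/8$ and $J=\{\bar H\ge\varepsilon\}$. Then*
$$\|T'/\eta\|_{L^{r'}(J,\,\eta\,dx)}\le C\Lambda\,\varepsilon^{-1/r}B_r(m),\qquad \int_J\frac{(T')^2}{\eta}\,dx\le\frac{C\Lambda^2L(m)}{\varepsilon\log(1/\varepsilon)}.$$

*Proof.* Write $q=q_m$, $\lambda=C_0\Lambda\ge1$ and $\ell=\log(1/\varepsilon)\ge2$. Regard $\zeta=\rho/\eta$ as a function of $u=F(x)\in F(J)$. Since $T'=(q\circ F)\rho$, a change of variables gives
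$$\|T'/\eta\|_{L^{r'}(J,\,\eta\,dx)}=\|q\,\zeta^{1/r}\|_{L^{r'}(F(J))}. \tag{A.1}$$
For $v\in[\varepsilon,1/2]$ we have $v\log(1/v)\ge\varepsilon\ell$ and $v^{-1}\log(1/v)\le\ell/\varepsilon$. So Lemma A.1 yields
$$\zeta(u)\le\frac\lambda\varepsilon\min\Big(\frac1\ell,\ \ell\bar u\Big),\qquad u\in F(J). \tag{A.2}$$
On $D_k=\{2^{-k-1}<\bar u\le2^{-k}\}$ we have $\|q\|_{L^{r'}(D_k)}\le2^{(k+1)/(2r)}B_r(m)$. Hence (A.1) is at most
$$\sqrt2\,\Big(\frac\lambda\varepsilon\Big)^{1/r}B_r(m)\sum_{k\ge1}\min\Big(\frac{2^{k/2}}\ell,\ \frac\ell{2^{k/2}}\Big)^{1/r}.$$
The series is bounded uniformly in $\ell$ and $r\in[1,2]$, which proves the first assertion.

For the second, put $\chi=\varepsilon\ell\zeta$ on $F(J)$. By (A.1), we must show that $\int_{F(J)}q^2\chi\,du\le C\lambda^2L(m)$. We will use that, for every $t\le1/2$,
$$\int_{t/2\le\bar u\le t}q^2\,du\le\int_{E_t}q^2\,du\le L(m). \tag{A.3}$$
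Let $p=1/\ell$. By (A.2), $\chi\le\lambda\min(1,\bar u/p^2)$. The set $E_p$ thus contributes at most $\lambda L(m)$. By (A.3) and a dyadic decomposition, the set $\{\bar u\le p^2\}$ contributes at most $2\lambda L(m)$.

On $\{\bar u>p\}$ we use the decay of $\chi$ away from the endpoints of $F(J)$. Let $d(u)$ be the distance from $u$ to these endpoints, and let $s(u)=-\log\bar H(F^{-1}(u))$. The function $s$ equals $\ell$ at both endpoints, and decreases from each of them to $\log2$ at the median of $\eta$. The first bound of Lemma A.1 reads $|s'|=e^s/\zeta\ge s/\lambda$. As $d\le\lambda$, it follows that
$$s\le\ell e^{-d/\lambda}\le\ell-\frac{\ell d}{2\lambda}.$$
The same bound, together with $\ell/s\le1+(\ell-s)/\log2$, gives
$$\chi\le\lambda\,\frac\ell s\,e^{-(\ell-s)}\le C\lambda e^{-(\ell-s)/2}\le C\lambda e^{-\ell d/(4\lambda)}.$$

For each integer $j\ge0$, the set $\{u\in F(J):jp\le d(u)\le(j+1)p\}$ lies in two intervals of length $p$. On the part of either interval where $\bar u>p$, the function $\bar u$ varies by a factor of at most $2$, so (A.3) applies. The contribution of $\{\bar u>p\}$ is therefore at most
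$$C\lambda L(m)\sum_{j\ge0}e^{-j/(4\lambda)}\le C\lambda^2L(m).$$
This completes the proof. ∎

## References

[1] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[2] F. Barthe and C. Roberto. Sobolev inequalities for probability measures on the real line. *Studia Math.*, 159:481–497, 2003.

[3] S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 27:1903–1921, 1999.

[4] J. S. Bradley. Hardy inequalities with mixed norms. *Canad. Math. Bull.*, 21:405–408, 1978.

[5] D. Cordero-Erausquin and N. Gozlan. Transport proofs of weighted Poincaré inequalities for log-concave distributions. *Bernoulli*, 23, 2017. arXiv:1407.3217.

[6] D. Heredia. On weighted Poincaré inequalities for multivariate Liouville distributions – Application to Global Sensitivity Analysis. arXiv:2605.30979, 2026.

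[7] R. Kannan, L. Lovász and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 13:541–559, 1995.

[8] B. Klartag. Poincaré inequalities and moment maps. *Ann. Fac. Sci. Toulouse Math.*, 22:1–41, 2013.

[9] B. Klartag. Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.*, 249, 2017. arXiv:1408.6322.

[10] A. Kolesnikov and E. Milman. Riemannian metrics on convex sets with applications to Poincaré and log-Sobolev inequalities. *Calc. Var. Partial Differential Equations*, 55, 2016. arXiv:1510.02971.

[11] L. Lovász. Hit-and-run mixes fast. *Math. Program.*, 86:443–461, 1999.

[12] V. Maz'ya. *Sobolev Spaces*. Springer, 1985.

[13] B. Muckenhoupt. Hardy's inequality with weights. *Studia Math.*, 44:31–38, 1972.
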